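\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=\arabic*),itemsep=0pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\oL}{\overline{\Lambda}}
\newcommand{\rd}{\,\mathrm{d}}

\title{Bounding tail concordance measures using the comonotonic tail copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail dependence coefficient (TDC) records a single value of a tail copula.
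To take the other values into account, Koike, Kato and Hofert introduced the maximal tail concordance measure (MTCM) and the average tail concordance measures (ATCMs).
Their main theorem identifies the infimum and the supremum of all ATCMs and places the MTCM between them.
We give a simpler proof of this theorem.
All of its bounds come from one pointwise comparison of the tail copula with $\min(u,v)$ and $\max(u,v)$, so averages and maxima need no separate treatment.
Neither the continuity of tail copulas nor the existence of a maximizing direction is used.
The same comparison gives a sharp upper bound on the MTCM, which reduces the proofs of strictness of both measures to a few lines.
An example shows that the known sufficient condition for an ATCM to be strict is also necessary.
\end{abstract}

\noindent\emph{Keywords:} Copula; tail comonotonicity; tail concordance measure; tail copula; tail dependence coefficient\\
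\noindent\emph{JEL codes:} C02, C40.

\section{Introduction}\label{sec:intro}

How often two risks are extremely small together depends on the behavior of their copula $C$ near the origin.
To first order, this behavior is described by the \emph{tail copula}
\begin{align}\label{eq:tail:copula}
\Lambda(u,v)=\lim_{p\downarrow 0}\frac{C(pu,pv)}{p},\quad (u,v)\in\IR_+^2=[0,\infty)^2;
\end{align}
see \citet{schmidt2006} and \citet{joe2010}.
Its value $\lambda=\lambda(\Lambda)=\Lambda(1,1)$ is the \emph{tail dependence coefficient} \citep[TDC,][]{sibuya1960}.

Several measures look beyond the diagonal.
\citet{furman2015} follow a path of maximal dependence, and \citet{siburg2022} take maxima and integrals of $\Lambda$ along the segment $u+v=1$.
\citet{koike2023} work along the hyperbola $uv=1$.
The supremum of $\Lambda$ there is their \emph{maximal tail concordance measure (MTCM)}, and its normalized integrals are their \emph{average tail concordance measures (ATCMs)}.
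The MTCM has since been related to paths of maximal dependence and extended to higher dimensions; see \citet{koike2026a} and \citet{koike2026b}, respectively.

The main theorem of \citet[Theorem~3.9]{koike2023} determines the extreme values of the ATCMs of a given tail copula and shows that they enclose the MTCM.\footnote{The results cited here as their Theorem~3.9 and Proposition~3.7 are numbered 3.8 and 3.6 in the preprint of March 2022.}
The original proof, which is the only one we know of, has a different argument for each of the three parts.
It also draws on the Lipschitz continuity of $\Lambda$ and on the existence of a maximizer on the hyperbola.

In this paper, we deduce the theorem from the comparison
\begin{align}\label{eq:comparison}
\lambda\min(u,v)\le\Lambda(u,v)\le\sigma\min(u,v)
\quad\text{and}\quad
\Lambda(u,v)\le\lambda\max(u,v),
\end{align}
where $\sigma$ is the larger of the limits of $\Lambda(1,t)$ and $\Lambda(t,1)$ as $t\to\infty$.
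Geometrically, the rectangle $[0,u]\times[0,v]$ contains the square on its shorter side, lies in the infinite strip on that side, and lies in the square on its longer side.
The MTCM and the ATCMs preserve order, commute with nonnegative factors and equal $1$ at the comonotonic tail copula $\min(u,v)$.
Applying them to~\eqref{eq:comparison} therefore gives every inequality in the theorem at once, and Dirac measures show that the bounds $\lambda$ and $\sigma$ are optimal.

The ingredients have precedents.
The two inequalities involving $\lambda$ in~\eqref{eq:comparison} are a case of the max-min inequalities of \citet[Proposition~A.1]{koike2023}, who also use Dirac measures.
\citet[Theorems~1 and~2]{lebedev2018} obtains the lower inequality, in the language of extreme value copulas, and then applies monotone functionals to it in order to bound Spearman's rho and Kendall's tau.
Our contribution is to show that a comparison of this kind suffices for the whole theorem, and that it also replaces the longer arguments for strictness in \citet[Proposition~3.7]{koike2023}.

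Section~\ref{sec:setting} fixes the notation.
Section~\ref{sec:results} states the theorem and its consequences and compares the two proofs, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:basic} derives the three properties of tail copulas that we need from~\eqref{eq:tail:copula}, and Appendix~\ref{app:proofs} contains the proofs.
The main theorem requires only Appendices~\ref{app:basic} and~\ref{app:main}.

\section{Tail copulas and tail concordance measures}\label{sec:setting}

Write $\mathcal L$ for the set of functions $\Lambda$ that arise as the limit~\eqref{eq:tail:copula} for some bivariate copula $C$, and put
\begin{align*}
\oL(u,v)=\min(u,v)\quad\text{and}\quad N(u,v)=\max(u,v),\quad (u,v)\in\IR_+^2.
\end{align*}
The function $\oL$ is the tail copula of the comonotonicity copula, whereas $N$ serves only for comparison.
Write $\mathcal M$ for the set of Borel probability measures on $(0,\infty)$ and $\delta_b$ for the Dirac measure at $b$.
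All integrals are over $(0,\infty)$, and $0\cdot\infty=0$.

We use the definitions of \citet{koike2023}, but allow arguments that are not tail copulas.

\begin{definition}[The MTCM and the ATCMs]\label{def:measures}
Let $\mu\in\mathcal M$, and let $f:\IR_+^2\to\IR_+$ be such that $b\mapsto f(b,1/b)$ is Borel measurable.
Set
\begin{align*}
\lambda^\ast(f)=\sup_{b\in(0,\infty)}f(b,1/b)
\quad\text{and}\quad
\lambda_\mu(f)=\frac{\int f(b,1/b)\rd\mu(b)}{\int\oL(b,1/b)\rd\mu(b)},
\end{align*}
with values in $[0,\infty]$.
On $\mathcal L$, these maps are the \emph{MTCM} and the \emph{$\mu$-ATCM}, respectively.
\end{definition}

The denominator always lies in $(0,1]$, and tail copulas meet the measurability requirement; see Appendix~\ref{app:basic}.
Being a supremum or a normalized integral, each $\kappa\in\{\lambda^\ast,\lambda_\mu\}$ satisfies
\begin{align}\label{eq:rules}
\kappa(f)\le\kappa(g)\ \text{ if } f\le g,\qquad
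\kappa(cf)=c\,\kappa(f)\ \text{ for } c\in[0,\infty),\qquad
\kappa(\oL)=1.
\end{align}

The following terminology, also from \citet{koike2023}, is needed only in Section~\ref{sec:axioms}.

\begin{definition}[Tail concordance measures]\label{def:tcm}
A \emph{tail concordance measure (TCM)} is a map $\kappa:\mathcal L\to\IR$ with the following properties.
\begin{enumerate}
\item {\bf (Normalization)} $\kappa(\oL)=1$.
\item {\bf (Tail independence)} $\kappa$ vanishes at $\Lambda\equiv0$ and nowhere else.
\item {\bf (Monotonicity)} $\kappa(\Lambda)\le\kappa(\Lambda')$ whenever $\Lambda\le\Lambda'$ pointwise.
\item {\bf (Continuity)} $\kappa(\Lambda_n)\to\kappa(\Lambda)$ whenever $\Lambda_n\to\Lambda$ pointwise in $\mathcal L$.
\end{enumerate}
A TCM is \emph{strict} if it equals $1$ only at $\oL$.
It is \emph{convex} if $\kappa(t\Lambda+(1-t)\Lambda')\le t\kappa(\Lambda)+(1-t)\kappa(\Lambda')$ for all $\Lambda,\Lambda'\in\mathcal L$ and $t\in[0,1]$, and \emph{linear} if equality always holds.
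\end{definition}

\section{Bounds and their consequences}\label{sec:results}

\subsection{The minimal and maximal ATCMs}

For $\Lambda\in\mathcal L$, let
\begin{align*}
\underline\lambda(\Lambda)=\inf_{\mu\in\mathcal M}\lambda_\mu(\Lambda)
\quad\text{and}\quad
\overline\lambda(\Lambda)=\sup_{\mu\in\mathcal M}\lambda_\mu(\Lambda).
\end{align*}

\begin{theorem}[Extreme values of the ATCMs; \citealp{koike2023}]\label{thm:main}
Every $\Lambda\in\mathcal L$ has the following properties.
\begin{enumerate}
\item\label{item:min} For all $\mu\in\mathcal M$,
\begin{align}\label{eq:main:min}
\lambda(\Lambda)\le\lambda_\mu(\Lambda)\le\min\{1,a\lambda(\Lambda)\},
\quad\text{where}\quad
a=\frac{\int\max(b,1/b)\rd\mu(b)}{\int\oL(b,1/b)\rd\mu(b)}\in[1,\infty].
\end{align}
Moreover, $\underline\lambda(\Lambda)=\lambda(\Lambda)$, and this infimum is attained at $\mu=\delta_1$.
\item\label{item:max} The maximal ATCM is
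\begin{align}\label{eq:main:max}
\overline\lambda(\Lambda)=\sup_{b\in(0,\infty)}\frac{\Lambda(b,1/b)}{\oL(b,1/b)}
=\max\Big(\lim_{b\downarrow0}\Lambda(1,1/b^2),\ \lim_{b\to\infty}\Lambda(b^2,1)\Big).
\end{align}
\item\label{item:mtcm} The MTCM satisfies $\lambda(\Lambda)\le\lambda^\ast(\Lambda)\le\overline\lambda(\Lambda)$.
\end{enumerate}
For some $\Lambda\in\mathcal L$, the supremum in~\eqref{eq:main:max} is not attained.
\end{theorem}

By our convention, \eqref{eq:main:min} asserts that $\lambda(\Lambda)=0$ forces $\lambda_\mu(\Lambda)=0$ even when $a=\infty$.

\begin{remark}[Comparison with the original proof]
\citet[Appendix~B.4]{koike2023} obtain Part~\ref{item:min} from the max-min inequalities.
For Part~\ref{item:max} they make a separate integral estimate, followed by an approximation argument that cites the continuity and piecewise monotonicity of the ratio in~\eqref{eq:main:max}.
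For Part~\ref{item:mtcm} they evaluate this ratio at a maximizer of $\Lambda(b,1/b)$, whose existence rests on continuity, decay at both ends and compactness.
That proof is not long, and the simplification lies in what can be left out.
The three estimates become a single application of~\eqref{eq:rules} to~\eqref{eq:comparison}, and the results on continuity and attainment are not needed.
In particular, Part~\ref{item:mtcm} requires no argument of its own.
The one intermediate claim about $\Lambda$, namely~\eqref{eq:comparison}, is itself contained in the theorem: up to homogeneity, it is the case $\mu=\delta_b$ of Parts~\ref{item:min} and~\ref{item:max}.
\end{remark}

Multiplying the two upper bounds in~\eqref{eq:comparison} improves Part~\ref{item:mtcm}.

\begin{corollary}[Geometric mean bound for the MTCM]\label{cor:geometric}
Every $\Lambda\in\mathcal L$ satisfies
\begin{align}\label{eq:geometric}
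\lambda^\ast(\Lambda)\le\sqrt{\lambda(\Lambda)\,\overline\lambda(\Lambda)}\le\sqrt{\lambda(\Lambda)}.
\end{align}
\end{corollary}

\begin{example}[Survival Marshall--Olkin copulas]
For $\alpha,\beta\in(0,1]$, the survival Marshall--Olkin copula has the tail copula $\min(\alpha u,\beta v)$, with $\lambda=\min(\alpha,\beta)$, $\lambda^\ast=\sqrt{\alpha\beta}$ and $\overline\lambda=\max(\alpha,\beta)$; see \citet[Section~3.3]{koike2023}.
The first inequality in~\eqref{eq:geometric} is thus an equality for the whole family, and so is the second when $\max(\alpha,\beta)=1$.
\end{example}

\subsection{Axiomatic properties}\label{sec:axioms}

The next result is Proposition~3.7 of \citet{koike2023}, with a converse added in Part~\ref{item:ax:strict}.

\begin{proposition}[Axioms and strictness]\label{prop:axioms}
Let $\mu\in\mathcal M$.
\begin{enumerate}
\item\label{item:ax:mtcm} $\lambda^\ast$ is a TCM, and it is convex and strict.
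\item\label{item:ax:atcm} $\lambda_\mu$ is a TCM, and it is linear.
\item\label{item:ax:strict} $\lambda_\mu$ is strict if and only if $\mu$ gives positive mass to every open interval containing $1$.
\end{enumerate}
\end{proposition}

The original proof of strictness locates a maximizer by a case distinction for the MTCM, and estimates an integral over an explicitly chosen interval for the ATCM.
Here both statements follow from~\eqref{eq:geometric}.
A support criterion analogous to Part~\ref{item:ax:strict} is known for measures of concordance of degree one; see \citet[Proposition~2.6]{koike2020}.
The converse rests on the next example, whose tail copula corresponds to the symmetric members of the extremal family in \citet[Equation~(11)]{lebedev2018}.

\begin{example}[Comonotonicity away from the diagonal]\label{ex:tau}
For $\tau>1$ and $x_+=\max(x,0)$, let
\begin{align*}
\Lambda_\tau(u,v)=\frac{\min(u,\tau v)+\min(\tau u,v)}{1+\tau}
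\quad\text{and}\quad
C_\tau(u,v)=\Lambda_\tau(u,v)+\frac{(\tau u-1)_+(\tau v-1)_+}{\tau^2-1}.
\end{align*}
On $[0,1]^2$, the function $C_\tau$ is symmetric, vanishes on the axes and is a sum of $2$-increasing functions.
Since $\min(\tau u,1)+(\tau u-1)_+=\tau u$, it also satisfies $C_\tau(u,1)=u$, so it is a copula.
It agrees with the homogeneous function $\Lambda_\tau$ on $[0,1/\tau]^2$, and hence $\Lambda_\tau\in\mathcal L$.
We have $\Lambda_\tau(u,v)=\oL(u,v)$ whenever $v\ge\tau u$ or $u\ge\tau v$, but $\Lambda_\tau(1,1)=2/(1+\tau)<1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We derived the theorem of \citet{koike2023} on the minimal and maximal ATCMs by comparing a rectangle with two squares and a strip.
The MTCM obeys the same bounds as the ATCMs because it shares the three properties in~\eqref{eq:rules}.
The comparison also bounds the MTCM by the geometric mean of the two extreme ATCMs, and strictness follows from this bound.
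A natural next question is which triples $(\lambda,\lambda^\ast,\overline\lambda)$ can occur, both in the bivariate case and in the multivariate setting of \citet{koike2026b}.

\appendix
\section*{Appendices}

\section{Basic properties of tail copulas}\label{app:basic}

The following facts are standard \citep{schmidt2006,joe2010}.

\begin{proposition}[Monotonicity, bounds and homogeneity]\label{prop:basic}
Every $\Lambda\in\mathcal L$ is nondecreasing in each argument, satisfies $0\le\Lambda\le\oL$, and satisfies $\Lambda(tu,tv)=t\Lambda(u,v)$ for $t>0$.
\end{proposition}

\begin{proof}
The quotient $C(pu,pv)/p$ is nondecreasing in $u$ and $v$ and lies in $[0,\min(u,v)]$.
Both properties pass to the limit.
Homogeneity follows by substituting $p'=pt$ in~\eqref{eq:tail:copula}.
\end{proof}

In particular, $\Lambda(b,1/b)=b\,\Lambda(1,1/b^2)$ is a product of two monotone functions of $b$, and so is Borel measurable.

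\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Proposition~\ref{prop:basic}, $\Lambda(1,t)$ and $\Lambda(t,1)$ are nondecreasing in $t$ and at most $1$.
Let $\sigma\le1$ be the larger of their limits as $t\to\infty$, which is the last expression in~\eqref{eq:main:max}, and let $\lambda=\Lambda(1,1)$.
For $0<u\le v$, monotonicity and homogeneity give
\begin{align*}
\lambda u=\Lambda(u,u)\le\Lambda(u,v)\le\Lambda(v,v)=\lambda v
\quad\text{and}\quad
\Lambda(u,v)=u\,\Lambda(1,v/u)\le\sigma u.
\end{align*}
The case $0<v\le u$ is symmetric, and $\Lambda$ vanishes on the axes.
This proves~\eqref{eq:comparison}, that is, $\lambda\oL\le\Lambda\le\sigma\oL$ and $\Lambda\le\lambda N$.
By~\eqref{eq:rules}, each $\kappa\in\{\lambda^\ast,\lambda_\mu\}$ therefore satisfies
\begin{align}\label{eq:all}
\lambda\le\kappa(\Lambda)\le\sigma\le1
\quad\text{and}\quad
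\kappa(\Lambda)\le\lambda\,\kappa(N).
\end{align}
For $\kappa=\lambda_\mu$ this gives~\eqref{eq:main:min}, since $a=\lambda_\mu(N)\ge\lambda_\mu(\oL)=1$.
Next, by homogeneity,
\begin{align*}
\lambda_{\delta_b}(\Lambda)=\frac{\Lambda(b,1/b)}{\oL(b,1/b)}=
\begin{cases}
\Lambda(1,1/b^2), & b\le1,\\
\Lambda(b^2,1), & b\ge1.
\end{cases}
\end{align*}
This function of $b$ equals $\lambda$ at $b=1$ and has supremum $\sigma$.
Together with~\eqref{eq:all}, this shows that $\underline\lambda(\Lambda)=\lambda_{\delta_1}(\Lambda)=\lambda$ and $\overline\lambda(\Lambda)=\sup_b\lambda_{\delta_b}(\Lambda)=\sigma$, which completes Parts~\ref{item:min} and~\ref{item:max}.
Part~\ref{item:mtcm} is now the case $\kappa=\lambda^\ast$ of~\eqref{eq:all}.

Finally, the Clayton copula $uv/(u+v-uv)$ has the tail copula $uv/(u+v)$.
Here $\sigma=1$, but $\Lambda<\oL$ on $(0,\infty)^2$, so the supremum in~\eqref{eq:main:max} is not attained.
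\qed

\subsection{Proof of Corollary~\ref{cor:geometric}}

By~\eqref{eq:comparison}, $\Lambda(u,v)^2\le\sigma\min(u,v)\cdot\lambda\max(u,v)=\lambda\sigma uv$.
Take $uv=1$ and use $\sigma=\overline\lambda(\Lambda)\le1$.
\qed

\subsection{Proof of Proposition~\ref{prop:axioms}}

\noindent\ref{item:ax:mtcm} and~\ref{item:ax:atcm}
Let $\kappa\in\{\lambda^\ast,\lambda_\mu\}$.
Normalization, monotonicity and $\kappa(0)=0$ are contained in~\eqref{eq:rules}.
If $\kappa(\Lambda)=0$, then $\lambda(\Lambda)=0$ by~\eqref{eq:all}, and so $\Lambda\equiv0$ by~\eqref{eq:comparison}.
If $\lambda^\ast(\Lambda)=1$, then $\lambda(\Lambda)=1$ by~\eqref{eq:geometric}, and so $\Lambda=\oL$ by~\eqref{eq:comparison}.
The map $\lambda^\ast$ is convex as a supremum of linear maps.
The map $\lambda_\mu$ is linear, and it is continuous by bounded convergence.

It remains to prove that $\lambda^\ast$ is continuous.
For $q>1$ and a positive integer $J$, let $G(\Lambda)$ be the maximum of $\Lambda(q^j,q^{-j})$ over the integers $|j|\le J$.
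If $q^j\le b\le q^{j+1}$ for such a $j$, then
\begin{align*}
\Lambda(b,1/b)\le\Lambda(q\cdot q^j,q\cdot q^{-j})\le q\,G(\Lambda)\le G(\Lambda)+q-1.
\end{align*}
Every other $b$ satisfies $\Lambda(b,1/b)\le\min(b,1/b)\le q^{-J}$.
Hence $0\le\lambda^\ast-G\le\max(q-1,q^{-J})$ on $\mathcal L$.
This bound becomes arbitrarily small if we first take $q$ close to $1$ and then $J$ large.
Each $G$ is continuous under pointwise convergence, and hence so is the uniform limit $\lambda^\ast$.

\medskip
\noindent\ref{item:ax:strict}
Since $\Lambda\le\oL$, we have $\lambda_\mu(\Lambda)=1$ if and only if $\Lambda(b,1/b)=\min(b,1/b)$ for $\mu$-almost every $b$.
Suppose that this holds and that every open interval containing $1$ has positive mass.
Then such $b$ can be taken arbitrarily close to $1$, so $\lambda^\ast(\Lambda)=1$, and $\Lambda=\oL$ by Part~\ref{item:ax:mtcm}.

Conversely, suppose that some open interval containing $1$ has mass zero.
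Then there is a $\tau>1$ with $\max(b^2,1/b^2)\ge\tau$ for $\mu$-almost every $b$.
The tail copula of Example~\ref{ex:tau} satisfies $\lambda_\mu(\Lambda_\tau)=1$ and $\Lambda_\tau\neq\oL$, so $\lambda_\mu$ is not strict.
\qed

\end{document}
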